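\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\NE}{NE}
\DeclareMathOperator{\LE}{LE}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gl}{\mathcal{G}_{\mathrm{loc}}}
\newcommand{\Hm}{\mathcal{H}^1}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Lc}{\mathcal{L}}

\title{The Sharp H\"older Threshold for Welfare Ties\\
Between Pure-Strategy Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

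\begin{abstract}
We prove that, in games with \(n\geq2\) players, an open strategy set in \(\R^d\), and locally \(C^{1,\alpha}\) payoffs (\(0<\alpha\leq1\)), distinct pure-strategy Nash equilibria typically have distinct utilitarian welfare if and only if
\[
\alpha\geq1-\frac1{2(n-1)d}.
\]
Typical means generic and finitely prevalent, as in Nehzati's theorem for \(C^2\) games. At and above the threshold, almost every polynomial perturbation of degree at most three separates all equilibria by welfare, including local ones. Below it, a nonempty open set of games has tied local equilibria, and separation of Nash equilibria is not prevalent, even with infinite-dimensional perturbations. For two players with scalar strategies, the critical class is \(C^{1,1/2}\). The same threshold applies to weighted welfare with at least two nonzero weights. It also applies when the strategy set is a full-dimensional compact convex polytope, in which case a nonempty open set of games has tied Nash equilibria below the threshold.
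\end{abstract}

\section{Intuition}\label{sec:intuition}

Let \(n\geq2\) players choose strategies in an open set \(X\subseteq\R^d\). Two kinds of payoff perturbation have different effects. A term linear in a player's own strategy moves the equilibrium set \(E\). A term depending only on the opponents' strategies leaves \(E\) in place and moves welfare. A tie is one equation on \(E\times E\), so we expect perturbations of the second kind to remove all ties when
\[
2\dim E<1.
\]
The question is how large \(E\) can be after a random perturbation of the first kind.

If marginal payoffs are \(\alpha\)-H\"older, the first-order conditions map a cube of side \(\delta\) into a set of volume \(O(\delta^{\alpha nd})\). On average, therefore, \(O(\delta^{-nd(1-\alpha)})\) cubes of a bounded region contain a solution. This suggests the threshold \(1-1/(2nd)\), which turns out to be too high. Equilibrium strategies are maximizers, and optimality limits the number of cubes on which a player's marginal payoff can vary by the full amount \(\delta^\alpha\). Using the optimality of two players, we reduce the exponent from \(nd(1-\alpha)\) to \((n-1)d(1-\alpha)\). Setting the latter equal to \(1/2\) gives
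\[
\alpha_*:=1-\frac1{2(n-1)d}.
\]

Theorem~\ref{thm:no-ties} shows that welfare separation is typical for \(\alpha\geq\alpha_*\). At equality the dimension count is inconclusive, and we use the fact that \(E\times E\) is purely unrectifiable. Theorem~\ref{thm:ties} shows that separation is not typical for \(\alpha<\alpha_*\). There we build a game with two Cantor sets of candidate equilibria. After any small perturbation, a tied pair can be selected from them one digit at a time.

The closest earlier result is Nehzati's \cite[Theorem~3]{nehzati}: separation is typical among \(C^2\) games. That paper observes that its transversality proof needs two derivatives. We keep its notion of typicality, its cubic probe, and its passage from almost-everywhere statements to genericity. To our knowledge, the threshold, the separation theorem below \(C^2\), and the robust ties are new.

Prevalence is due to Christensen \cite{christensen} and to Hunt, Sauer, and Yorke \cite{hsy}. Anderson and Zame \cite{az} proved that finiteness of the pure-equilibrium set is finitely prevalent for \(C^2\) games on compact convex polyhedra, and Shannon and Zame \cite{sz} obtained generic determinacy of competitive equilibria by Lipschitz methods. The first count above is the standard one for level sets of H\"older maps; see \cite{abk} for prevalent H\"older functions on an interval. Our refinement draws on Minty's parametrization of monotone sets \cite{minty} and Rockafellar's monotone operator of a saddle function \cite{rockafellar}. Injectivity under the strict inequality \(2\dim E<1\) belongs to the embedding theory of Ma\~n\'e \cite{mane} and Sauer, Yorke, and Casdagli \cite{syc}. The digit selection in Section~\ref{sec:ties} follows the approach of Moreira and Yoccoz \cite{my} to stable intersections of Cantor sets, in which a random construction keeps a rescaled error inside a fixed compact set.

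\section{Setup}\label{sec:setup}

Throughout, \(n\geq2\), \(d\geq1\), and \(X\subseteq\R^d\) is open and nonempty. Put
\[
N:=nd,\qquad m:=(n-1)d,\qquad\text{so that}\qquad\alpha_*=1-\frac1{2m}.
\]
For \(0<\alpha\leq1\), let \(\U^\alpha\) consist of the profiles \(u=(u_1,\ldots,u_n)\) of \(C^1\) functions on \(X^n\) with locally \(\alpha\)-H\"older derivatives. A \emph{box} is a product of compact intervals. The topology of \(\U^\alpha\) is given by the seminorms
\[
\|u\|_B:=\max_i\Bigl(\sup_B|u_i|+\sup_B|Du_i|
+\sup_{x\neq x'\in B}\frac{|Du_i(x)-Du_i(x')|}{|x-x'|^\alpha}\Bigr)
\]
over boxes \(B\subset X^n\). We write \(D_i\) for the gradient in player \(i\)'s strategy.

Let \(\NE(u)\) be the set of pure-strategy Nash equilibria. A profile \(x\) is a \emph{local equilibrium} if each \(x_i\) is a local maximizer of \(u_i(\cdot,x_{-i})\). These profiles form a set \(\LE(u)\supseteq\NE(u)\). With welfare \(W(u,x):=\sum_iu_i(x)\), define
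\begin{align*}
\G&:=\{u\in\U^\alpha:W(u,\cdot)\text{ is injective on }\NE(u)\},\\
\Gl&:=\{u\in\U^\alpha:W(u,\cdot)\text{ is injective on }\LE(u)\}\subseteq\G.
\end{align*}

A subset of \(\U^\alpha\) is \emph{prevalent} if it has a Borel subset \(\mathcal B\) for which some compactly supported Borel probability measure \(\mu\) satisfies
\[
\mu\{p:u+p\in\mathcal B\}=1\qquad\text{for every }u\in\U^\alpha.
\]
It is \emph{finitely prevalent} if this holds with \(\mu\) the uniform distribution on the unit ball of a finite-dimensional subspace, called the \emph{probe}. Equivalently, every translate of the probe lies in \(\mathcal B\) up to a Lebesgue null set. Following \cite{nehzati}, we call a set \emph{typical} if it is finitely prevalent and contains a dense \(G_\delta\). Let \(P\) be the space of profiles of polynomials of degree at most three.

We exhaust the local equilibria by compact sets. For \(j\geq1\), put
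\begin{align*}
X_j&:=\{z\in\R^d:|z|\leq j,\ \dist(z,\R^d\setminus X)\geq2/j\},\\
E_j(u)&:=\{x\in X_j^n:u_i(x_i+h,x_{-i})\leq u_i(x)\text{ for all }i\text{ and }|h|\leq1/j\}.
\end{align*}
These sets increase to \(\LE(u)\), and the relation \(x\in E_j(u)\) is closed in \((u,x)\).

A \emph{\(\delta\)-cube} is a closed cube of the standard grid of mesh \(\delta\), and \(\Nc_\delta(E)\) is the number of \(\delta\)-cubes meeting \(E\). We write \(|A|\) for the Lebesgue measure of a subset \(A\) of Euclidean space, and \(\Hm\) for one-dimensional Hausdorff measure. The constant \(C\) may change from line to line.

\section{No welfare ties}\label{sec:no-ties}

\subsection{Best replies and the size of the equilibrium set}

The first lemma concerns one player, with strategy \(z\) and opponents' profile \(y\). The sets \(A_Q\) in it have volume \(O(\delta^{\alpha d})\), so the trivial bound on its sum is \(C\delta^{2\alpha d-d-m}\). Optimality improves this by the factor \(\delta^{(1-\alpha)d}\).

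\begin{lemma}[Square-sum estimate]\label{lem:square}
Let \(Z\subset\R^d\) and \(Y\subset\R^m\) be boxes, and let \(f\) be \(C^{1,\alpha}\) near \(Z\times Y\), where \(0<\alpha\leq1\). Define the contact set
\[
\Gamma:=\{(z,y)\in Z\times Y:
f(w,y)\leq f(z,y)+D_zf(z,y)\cdot(w-z)\text{ for all }w\in Z\}.
\]
For a \(\delta\)-cube \(Q\), put \(A_Q:=\conv D_zf(\Gamma\cap Q)\subset\R^d\). Then
\[
\sum_Q|A_Q|^2\leq C\delta^{\alpha d-m}\qquad(0<\delta\leq1),
\]
with \(C\) independent of \(\delta\).
\end{lemma}

\begin{proof}
Let \(L\) bound \(|Df|\) and the H\"older constant of \(Df\) on \(Z\times Y\). Take \(x=(z,y)\) and \(x'=(z',y')\) in \(\Gamma\), and write \(Df(x)=(a,b)\) and \(Df(x')=(a',b')\). Adding the two contact inequalities and expanding in the second variable gives
\begin{equation}\label{eq:saddle}
\begin{split}
(a-a')\cdot(z-z')
&\leq f(z,y)-f(z,y')+f(z',y')-f(z',y)\\
&\leq(b-b')\cdot(y-y')+2L|y-y'|^{1+\alpha}.
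\end{split}
\end{equation}

\emph{Step 1: sorting the cubes.}
In each cube \(Q\) meeting \(\Gamma\), fix a point \((z_Q,y_Q)\in\Gamma\cap Q\). Set \(\Lambda:=2L+3\) and
\[
\zeta(z,y):=D_yf(z,y)+\Lambda\delta^{\alpha-1}y.
\]
We have \(|\zeta|\leq C\delta^{\alpha-1}\), and \(\zeta\) oscillates by at most \(C\delta^\alpha\) on each \(\Gamma\cap Q\). Partition \(\R^m\) into cells of side \(\delta^\alpha\), and sort the cubes into classes according to the cell containing \(\zeta(z_Q,y_Q)\). There are at most \(C\delta^{-m}\) nonempty classes. It suffices to bound the sum over each class by \(C\delta^{\alpha d}\).

Let \(Q,Q'\) belong to one class, and take \(x\in\Gamma\cap Q\) and \(x'\in\Gamma\cap Q'\). Then
\[
|b-b'+\Lambda\delta^{\alpha-1}(y-y')|\leq C\delta^\alpha.
\]
Put \(t:=|y-y'|/\delta\). Since \(t^{1+\alpha}\leq1+t^2\), inequality \eqref{eq:saddle} yields
\[
(a-a')\cdot(z-z')\leq\delta^{1+\alpha}(-\Lambda t^2+Ct+2Lt^{1+\alpha})
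\leq\delta^{1+\alpha}(C-2t^2).
\]
Suppose also that \(A_Q\cap A_{Q'}\neq\varnothing\). Both sets have diameter at most \(C\delta^\alpha\), so \(|a-a'|\leq C\delta^\alpha\). Replacing \(x,x'\) by the chosen points of their cubes therefore gives
\begin{equation}\label{eq:class}
(a-a')\cdot(z_Q-z_{Q'})\leq C\delta^{1+\alpha}-\delta^{\alpha-1}|y_Q-y_{Q'}|^2.
\end{equation}
The left side is affine in \((a,a')\), so \eqref{eq:class} holds for all \(a\in A_Q\) and \(a'\in A_{Q'}\).

\emph{Step 2: bounding overlaps.}
Fix a class and discard the cubes with \(|A_Q|=0\). By John's theorem \cite{john}, there are points \(c_Q\) and ellipsoids \(J_Q\) centered at the origin with
\[
c_Q+J_Q\subseteq A_Q\subseteq c_Q+dJ_Q.
\]
Call \(c_Q+\frac12J_Q\) the \emph{core} of \(Q\). Given \(a\in\R^d\), let \(\mathcal F\) be the family of cubes in the class whose cores contain \(a\). If \(\mathcal F\) is nonempty, choose \(Q_0\in\mathcal F\) maximizing \(|J_{Q_0}|\).

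We have \(a+\frac12J_{Q_0}\subseteq A_{Q_0}\), and \(a\in A_Q\) for every \(Q\in\mathcal F\). Hence \eqref{eq:class} gives
\[
|y_Q-y_{Q_0}|\leq C\delta,\qquad
|h\cdot(z_Q-z_{Q_0})|\leq C\delta^{1+\alpha}\quad(h\in J_{Q_0}).
\]
Because \(|h|\leq C\delta^\alpha\) on \(J_{Q_0}\), the same bounds hold at every point of \(Q\), with a larger constant. Thus all cubes of \(\mathcal F\) lie in
\[
\bigl(z_{Q_0}+C\delta^{1+\alpha}J_{Q_0}^\circ\bigr)\times\{y:|y-y_{Q_0}|\leq C\delta\},
\]
where \(J_{Q_0}^\circ\) is the polar ellipsoid. The product \(|J_{Q_0}|\,|J_{Q_0}^\circ|\) depends only on \(d\). Comparing volumes gives
\(\#\mathcal F\cdot\delta^{d+m}\leq C\delta^{(1+\alpha)d+m}/|J_{Q_0}|\), and so
\[
\sum_{Q\in\mathcal F}|J_Q|\leq\#\mathcal F\cdot|J_{Q_0}|\leq C\delta^{\alpha d}.
\]
All cores lie in \(\{|a|\leq L\}\). Integrating over \(a\) shows that \(2^{-d}\sum_Q|J_Q|^2\leq C\delta^{\alpha d}\), where the sum runs over the class. Since \(|A_Q|\leq d^d|J_Q|\), this is the required bound.
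\end{proof}

For \(a=(a_1,\ldots,a_n)\in\R^N\), define the tilted game by \(u_i^a(x):=u_i(x)+a_i\cdot x_i\).

\begin{proposition}[Covering the equilibria]\label{prop:cover}
Let \(0<\alpha\leq1\) and \(u\in\U^\alpha\). For almost every \(a\in\R^N\) and every \(j\),
\[
\liminf_{\delta\to0}\delta^{m(1-\alpha)}\Nc_\delta\bigl(E_j(u^a)\bigr)<\infty.
\]
\end{proposition}

\begin{proof}
Fix \(j\), and cover \(X_j^n\) by finitely many boxes \(B=B_1\times\cdots\times B_n\subset X^n\) whose factors have diameter at most \(1/j\). For one such box, apply Lemma~\ref{lem:square} to each \(u_i\), with \(z=x_i\) and \(y=x_{-i}\). Denote the resulting sets by \(\Gamma^i\) and \(A_Q^i\).

If \(x\in E_j(u^a)\cap B\), then \(D_iu_i(x)=-a_i\), and \(x_i\) maximizes \(u_i^a(\cdot,x_{-i})\) on \(B_i\). Hence \(x\in\Gamma^i\) for every \(i\). It follows that \(\Nc_\delta(E_j(u^a)\cap B)\) is at most the number \(M_\delta(a)\) of cubes \(Q\) with \(-a\in\prod_iA_Q^i\). Use \(|A_Q^i|\leq C\delta^{\alpha d}\) for \(i\geq3\), and the Cauchy--Schwarz inequality for players 1 and 2:
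\begin{equation}\label{eq:mean}
\begin{split}
\int M_\delta(a)\,da=\sum_Q\prod_i|A_Q^i|
&\leq C\delta^{\alpha(n-2)d}
\Bigl(\sum_Q|A_Q^1|^2\Bigr)^{1/2}\Bigl(\sum_Q|A_Q^2|^2\Bigr)^{1/2}\\
&\leq C\delta^{-m(1-\alpha)}.
\end{split}
\end{equation}
Sum over the boxes and apply Fatou's lemma along \(\delta=2^{-k}\). Finally, discard one null set for each \(j\).
\end{proof}

\subsection{Separation at the critical dimension}

A set is \emph{purely unrectifiable} if it meets every Lipschitz curve in an \(\Hm\)-null set. We use the following case of the Besicovitch--Federer projection theorem \cite[Theorem~18.1]{mattila}.
\begin{quote}
If \(M\geq2\) and \(\Sigma\subset\R^M\) is compact and purely unrectifiable with \(\Hm(\Sigma)<\infty\), then \(\{\theta\cdot\sigma:\sigma\in\Sigma\}\) is Lebesgue null for almost every \(\theta\in\R^M\).
\end{quote}

\begin{lemma}[Separation by cubics]\label{lem:separate}
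Let \(E\subset\R^N\) be compact with \(\liminf_{\delta\to0}\delta^{1/2}\Nc_\delta(E)<\infty\), and let \(w:E\to\R\) be Lipschitz. For almost every \(c\in\R^{3N}\), the function
\[
\xi\longmapsto w(\xi)+\sum_{k=1}^N\sum_{l=1}^3c_{kl}\,\xi_k^{\,l}
\]
is injective on \(E\).
\end{lemma}

\begin{proof}
\emph{Step 1: the set of pairs.}
Choose \(\delta_j\to0\) with \(\delta_j^{1/2}\Nc_{\delta_j}(E)\) bounded. Put mass \(\delta_j^{1/2}\) at the center of each \(\delta_j\)-cube meeting \(E\). Along a subsequence, these measures converge weakly to a finite measure \(\nu\). For closed \(F\subseteq E\), the portmanteau theorem, applied to shrinking closed neighborhoods of \(F\), gives \(\limsup_j\delta_j^{1/2}\Nc_{\delta_j}(F)\leq\nu(F)\). Covering \(F\times F\) by products of cubes, we obtain
\begin{equation}\label{eq:product}
\Hm(F\times F)\leq C\nu(F)^2.
\end{equation}
In particular, \(\Hm(E\times E)<\infty\).

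Each coordinate projection of \(E\) is Lebesgue null, and a Lipschitz real function has derivative zero almost everywhere on the preimage of a null set. Thus every Lipschitz curve \(\gamma\) has \(\gamma'=0\) almost everywhere on \(\gamma^{-1}(E\times E)\). It follows that \(E\times E\) is purely unrectifiable.

Let \(T\) be the countable set of numbers \(t\) with \(\nu\{\xi_k=t\}>0\) for some \(k\). We claim that, for each \(k\),
\begin{equation}\label{eq:diagonal}
\Hm\{(\xi,\eta)\in E\times E:\xi_k=\eta_k\notin T\}=0.
\end{equation}
Given \(\varepsilon>0\), take the maximal closed dyadic intervals \(I\) of length at most one with \(\nu\{\xi_k\in I\}<\varepsilon\). They cover \(\R\setminus T\), and no point lies in more than two of them. By \eqref{eq:product}, the measure in \eqref{eq:diagonal} is at most
\[
C\sum_I\nu\{\xi_k\in I\}^2\leq2C\varepsilon\,\nu(\R^N).
\]
This proves the claim.

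\emph{Step 2: ties as a projection.}
By symmetry among the coordinates, it suffices to exclude ties on
\[
\Omega:=\{(\xi,\eta)\in E\times E:\xi_1\neq\eta_1\}.
\]
Put \(\Delta_{kl}:=\xi_k^{\,l}-\eta_k^{\,l}\), and define the locally Lipschitz map
\[
\Psi:\Omega\to\R^{3N},\qquad
\Psi(\xi,\eta):=\frac1{\xi_1-\eta_1}
\Bigl(w(\xi)-w(\eta),\ (\Delta_{kl})_{(k,l)\neq(1,1)}\Bigr).
\]
Write \(c=(c_{11},c')\). A tie occurs on \(\Omega\) exactly when \(-c_{11}\in(1,c')\cdot\Psi(\Omega)\).

By \eqref{eq:diagonal}, all of \(\Omega\) except an \(\Hm\)-null set is covered by the countably many manifolds
\[
\{(\xi,\eta):\xi_k\neq\eta_k\text{ for }k\in I,\quad
\xi_k=\eta_k=t_k\text{ for }k\notin I\},
\]
where \(1\in I\subseteq\{1,\ldots,N\}\) and \(t_k\in T\). On each manifold, the coordinates of \(\Psi\) other than the first define an immersion. Indeed, two of them are
\[
\xi_1+\eta_1\qquad\text{and}\qquad\xi_1^2+\xi_1\eta_1+\eta_1^2,
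\]
whose Jacobian in \((\xi_1,\eta_1)\) is \(\eta_1-\xi_1\neq0\). For each other \(k\in I\), the Jacobian of \((\Delta_{k1},\Delta_{k2})\) in \((\xi_k,\eta_k)\) is \(2(\xi_k-\eta_k)\neq0\). The full Jacobian of these coordinates is block triangular, hence nonsingular.

Therefore \(\Omega\) is a union of an \(\Hm\)-null set and countably many compact sets on which \(\Psi\) is bi-Lipschitz. By Step 1, the images of these compact sets are purely unrectifiable and have finite \(\Hm\)-measure. The image of the null set is null. By the projection theorem and homogeneity in \(\theta\), the set \((1,c')\cdot\Psi(\Omega)\) is Lebesgue null for almost every \(c'\). The set of \(c\) producing a tie is \(\sigma\)-compact, so Fubini's theorem shows that it is null.
\end{proof}

\subsection{Application to welfare ties}

\begin{theorem}[No welfare ties at and above the threshold]\label{thm:no-ties}
If \(\alpha_*\leq\alpha\leq1\), then \(\Gl\), and hence \(\G\), is typical in \(\U^\alpha\) with probe \(P\).
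\end{theorem}

\begin{proof}
The complement of \(\Gl\) is the union over \(j\) of the sets
\[
\{u:\ W(u,x)=W(u,x')\text{ for some }x,x'\in E_j(u)\text{ with }|x-x'|\geq1/j\}.
\]
Each is closed, because \(X_j^n\) is compact. So \(\Gl\) is a \(G_\delta\).

For \(c\in\R^{3N}\), define \(q^c\in P\) by distributing the monomials of Lemma~\ref{lem:separate} among the players. A monomial in a coordinate of \(x_i\) goes to the payoff of player \(i+1\), with indices taken modulo \(n\). No \(q_i^c\) depends on \(x_i\). Adding \(q^c\) therefore changes none of the sets \(E_j\), while it adds the polynomial of Lemma~\ref{lem:separate} to welfare.

Fix \(u\in\U^\alpha\), and let \(a\) satisfy the conclusion of Proposition~\ref{prop:cover}. Since \(m(1-\alpha)\leq1/2\), Lemma~\ref{lem:separate} applies to each \(E_j(u^a)\), with \(w=W(u^a,\cdot)\). These sets increase to \(\LE(u^a)\), so \(u^a+q^c\in\Gl\) for almost every \(c\). By Fubini's theorem, this holds for almost every \((a,c)\).

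The pairs \((a,c)\) parametrize a subspace \(P_0\subseteq P\). Apply the last conclusion to every base game \(u+p_1\), with \(p_1\) in a complement of \(P_0\) in \(P\). Another application of Fubini's theorem gives \(u+p\in\Gl\) for almost every \(p\in P\). This is finite prevalence. It also shows that the \(G_\delta\) set \(\Gl\) is dense, since such \(p\) can be taken arbitrarily small.
\end{proof}

\begin{corollary}[Selection by welfare]
For \(\alpha_*\leq\alpha\leq1\), a typical game in \(\U^\alpha\) has at most one welfare maximizer in \(\NE(u)\), and at most one in \(\LE(u)\).
\end{corollary}

\begin{proof}
An injective function attains its maximum at most once.
\end{proof}

\begin{remark}[The twice differentiable case]
Every \(C^2\) game belongs to \(\U^1\), and the \(G_\delta\) and density arguments also work in the \(C^2\) topology. The proof thus recovers \cite[Theorem~3]{nehzati} for \(n\geq2\), with the same probe.
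\end{remark}

\section{Robust welfare ties}\label{sec:ties}

In this section \(0<\alpha<\alpha_*\), that is,
\begin{equation}\label{eq:below}
2m(1-\alpha)>1.
\end{equation}
Put \(s:=1+\alpha\) and \(\kappa:=2^{-8}\). We choose four parameters, in this order: an integer \(K\geq4\), a large multiple \(\lambda\) of \(K(K+1)\), a small \(\eta>0\), and a small \(\varepsilon>0\). We always assume \(\kappa\lambda^\alpha\geq2\) and \(\lambda^{1-\alpha}\geq2\).

\subsection{Confinement and digits}

The first ingredient will make solutions of the first-order conditions strict best replies. Fix a smooth 1-periodic function \(\varphi\) with \(\varphi(t)=t^2/2\) for \(|t|\leq1/4\) and \(\varphi(t)\geq t^2/8\) for \(|t|\leq1/2\). Define the Weierstrass-type function
\[
\psi(t):=\frac{t^2}2+\sum_{j\geq1}\lambda^{-js}\varphi(\lambda^jt).
\]
For \(T>0\), splitting the following sum where \(\lambda^jT\) passes one gives
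\begin{equation}\label{eq:lacunary}
\sum_{j\geq0}\lambda^{-j\alpha}\min(1,\lambda^jT)\leq C_\alpha T^\alpha,
\end{equation}
with \(C_\alpha\) independent of \(\lambda\geq2\). In particular, \(\psi\) is locally \(C^{1,\alpha}\).

\begin{lemma}[Confinement]\label{lem:confine}
Suppose that \(t_0=t\), and that \(t_j\equiv\lambda^jt\pmod1\) and \(|t_j|\leq\kappa\lambda^{\alpha-1}\) for all \(j\geq0\). Then \(\psi'(t)=\sum_{j\geq0}\lambda^{-j\alpha}t_j\), and
\[
\psi(t+h)-\psi(t)-\psi'(t)h\geq\frac{\lambda^{\alpha-1}}{64}|h|^s
\qquad\text{for all }h\in\R.
\]
\end{lemma}

\begin{proof}
The formula for \(\psi'\) follows by termwise differentiation. Put \(\theta:=\kappa\lambda^{\alpha-1}\leq2^{-8}\). The left side of the inequality equals \(\sum_{j\geq0}\lambda^{-js}R_j(\lambda^jh)\), where \(R_0(\tau)=\tau^2/2\) and
\[
R_j(\tau)=\varphi(t_j+\tau)-t_j^2/2-t_j\tau\qquad(j\geq1).
\]
For \(|\tau|\leq1/8\) we have \(R_j(\tau)=\tau^2/2\). For \(1/8\leq|\tau|\leq1/2\) we have \(\theta\leq|\tau|/32\), so
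\[
R_j(\tau)\geq(|\tau|-\theta)^2/8-\theta^2/2-\theta|\tau|\geq\tau^2/16.
\]
For \(|\tau|>1/2\), nonnegativity of \(\varphi\) gives \(R_j(\tau)\geq-2\theta|\tau|\).

Let \(h\neq0\), and let \(k\geq0\) be least with \(\tau:=\lambda^k|h|>1/(2\lambda)\). If \(k\geq1\), then \(\tau\leq1/2\). The terms with \(j<k\) are nonnegative, and the term \(j=k\) is at least \(\lambda^{-ks}\tau^2/16\). The terms with \(j>k\) sum to at least
\[
-2\theta\tau\lambda^{-ks}\sum_{l\geq1}\lambda^{-l\alpha}
\geq-4\kappa\lambda^{-1}\tau\lambda^{-ks}
\geq-\lambda^{-ks}\tau^2/32.
\]
The total is at least \(\lambda^{-ks}\tau^2/32=|h|^s\tau^{1-\alpha}/32\geq\lambda^{\alpha-1}|h|^s/64\).
\end{proof}

The second ingredient lets us adjust marginal payoffs and welfare simultaneously. In the maximum norm, choose a \((\kappa/8)\)-net and a \((\lambda^{-\alpha}/2)\)-net of \([-1,1]^d\), both contained in that cube and of minimal size. A \emph{label} is a vector \(\ell=(\ell_1,\ldots,\ell_n)\) with \(\ell_1\) in the first net and \(\ell_i-\ell_1\) in the second for every \(i\geq2\). The set \(\Lc\) of labels satisfies
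\[
\Lc\subset[-2,2]^N,\qquad\#\Lc\leq C\lambda^{\alpha m}.
\]
Define two sets of digits,
\[
\mathcal D:=K\Z^m\cap[0,\lambda)^m,\qquad
\mathcal D':=(K+1)\Z^m\cap[0,\lambda)^m.
\]
A superscript \(1\) denotes the first coordinate of a vector in \(\R^m\).

\begin{lemma}[Labeling the digits]\label{lem:label}
For fixed \(K\) and all sufficiently large multiples \(\lambda\) of \(K(K+1)\), there are maps \(\sigma:\mathcal D\to\Lc\) and \(\sigma':\mathcal D'\to\Lc\) with the following property. For all \(\ell,\ell'\in\Lc\) and every integer \(t\) with \(|t|\leq3\lambda/4\), some \(e\in\mathcal D\) and \(e'\in\mathcal D'\) satisfy
\[
\sigma(e)=\ell,\qquad\sigma'(e')=\ell',\qquad e^1-(e')^1=t.
\]
\end{lemma}

\begin{proof}
Assign all labels independently and uniformly. Below, \(c>0\) is independent of \(\lambda\). A \emph{column} consists of the digits of \(\mathcal D\), or of \(\mathcal D'\), with a given first coordinate. Each column has at least \((\lambda/(K+1))^{m-1}\) elements, so it carries a prescribed label with probability at least \(c\min(1,\lambda^{m-1-\alpha m})\).

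Fix \(\ell,\ell',t\). By the Chinese remainder theorem, at least \(\lambda/(4K(K+1))-1\) pairs of columns, one from each digit set, have first coordinates differing by \(t\). No column occurs in two of these pairs. By independence, the probability that all pairs fail is at most
\[
\exp\bigl(-c\min(\lambda,\lambda^{2m(1-\alpha)-1})\bigr).
\]
The number of triples \((\ell,\ell',t)\) is polynomial in \(\lambda\). By \eqref{eq:below}, the probability that some triple fails tends to zero.
\end{proof}

\subsection{A game with a Cantor set of candidates}

On \(\R^N\), use the linear coordinates
\[
z:=x_1+\cdots+x_n\in\R^d,\qquad y:=(x_2,\ldots,x_n)\in\R^m.
\]
Extend \(\sigma\) to \(K\Z^m\) with period \(\lambda\) in each coordinate. Fix a smooth function \(\chi\) on \(\R^m\) that equals one on \([-1/4,1/4]^m\) and is supported in \((-1/2,1/2)^m\). Write \(e=(e_2,\ldots,e_n)\) in blocks of size \(d\), let \(\varphi'\) act coordinatewise, and set
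\begin{align*}
G_1(x)&:=\lambda^{-1}\sum_{e\in K\Z^m}
\chi\Bigl(\frac{\lambda y-e}K\Bigr)\,\sigma_1(e)\cdot\varphi'(z),\\
G_i(x)&:=\lambda^{-2}\sum_{e\in K\Z^m}
\chi\Bigl(\frac{\lambda y-e}K\Bigr)\,\sigma_i(e)\cdot(\lambda x_i-e_i)
\qquad(i\geq2).
\end{align*}
The summands have disjoint supports, and each \(G_i\) is smooth and \(\Z^N\)-periodic. Direct differentiation gives
\[
|D_iG_i|\leq C/\lambda,\qquad|D_i^2G_i|\leq C/K,
\]
with \(C\) independent of \(K\), \(\lambda\), and the labeling. Define
\[
g_i(x):=\sum_{j\geq0}\lambda^{-js}G_i(\lambda^jx),\qquad
v_i(x):=g_i(x)-\sum_{k=1}^d\psi(z_k).
\]
By \eqref{eq:lacunary}, these functions are locally \(C^{1,\alpha}\). Taking \(T=\lambda|h|/K\) in \eqref{eq:lacunary} also gives
\[
|D_ig_i(x_i+h,x_{-i})-D_ig_i(x)|\leq CK^{-\alpha}\lambda^{\alpha-1}|h|^\alpha,
\]
again with \(C\) independent of \(K\), \(\lambda\), and the labeling. Now fix \(K\) so that \(CK^{-\alpha}\leq1/128\). Then fix \(\lambda\), \(\sigma\), and \(\sigma'\) as in Lemma~\ref{lem:label}.

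A \emph{candidate} is a profile \(x\) whose coordinates have expansions
\[
z=\sum_{j\geq0}f^{(j)}\lambda^{-j-1},\qquad
y=\sum_{j\geq0}e^{(j)}\lambda^{-j-1},
\]
with \(f^{(j)}\in\Z^d\), \(|f^{(j)}|_\infty\leq\kappa\lambda^\alpha/2\), and \(e^{(j)}\in\mathcal D\). Every candidate lies in \([-n,n]^N\). Modulo \(\Z^d\), the vector \(\lambda^jz\) equals
\[
t^{(j)}:=\sum_{l\geq j}f^{(l)}\lambda^{j-l-1},\qquad\text{and}\qquad
|t^{(j)}|_\infty\leq\kappa\lambda^{\alpha-1}.
\]
So Lemma~\ref{lem:confine} applies to each coordinate of \(z\). A deviation of any player by \(h\) shifts \(z\) by \(h\), and \(\sum_k|h_k|^s\geq|h|^s\). By the choice of \(K\), every candidate satisfies
\begin{equation}\label{eq:sharp}
v_i(x_i+h,x_{-i})\leq v_i(x)+D_iv_i(x)\cdot h-\frac{\lambda^{\alpha-1}}{128}|h|^s
\qquad(h\in\R^d).
\end{equation}

Moreover, \(\lambda^{j+1}y\in e^{(j)}+[0,1]^m+\lambda\Z^m\). Since \(K\geq4\), it follows that \((D_iG_i)(\lambda^jx)=\sigma_i(e^{(j)})/\lambda\). Inserting the series for \(t^{(j)}\) into the formula for \(\psi'\), we find
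\begin{equation}\label{eq:marginal}
\lambda D_iv_i(x)=\sum_{j\geq0}\lambda^{-j\alpha}
\bigl(\sigma_i(e^{(j)})-\gamma_jf^{(j)}\bigr),
\qquad
\gamma_j:=\sum_{l=0}^j\lambda^{-l(1-\alpha)}\in[1,2].
\end{equation}

Repeat the construction with \(K+1\), \(\mathcal D'\), and \(\sigma'\), keeping the same \(\lambda\). This gives a second game \(v'\), whose candidates satisfy the analogues of \eqref{eq:sharp} and \eqref{eq:marginal}. Primes will refer to this second copy.

\subsection{Ties that survive perturbation}

\begin{proposition}[A ball of tied games]\label{prop:ball}
There are a compact cube \(S\subset X\), a game \(u^*\in\U^\alpha\) vanishing outside \(S^n\), and \(\varepsilon\in(0,1)\) with the following property. If \(\|u-u^*\|_{S^n}<\varepsilon\), then the restriction of \(u\) to \(S^n\) has two distinct strict Nash equilibria with equal welfare. Both are interior to \(S^n\), and at both every payoff exceeds one.
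\end{proposition}

\begin{proof}
\emph{Step 1: the base game.}
After a translation and dilation of \(X\), assume that \(S:=[-3n,13n]^d\subset X\). Put \(o:=(10n,\ldots,10n)\in\R^N\). Choose a smooth \(\rho:\R^N\to[0,1]\) that equals one on \([-2n,2n]^N\) and is supported in \((-3n,3n)^N\). Set
\[
w_1:=\eta v_1+3n+3+y^1,\qquad w_i:=\eta v_i+3n+3\quad(i\geq2),
\]
and define \(w'\) from \(v'\) in the same way. The term \(y^1\) does not depend on \(x_1\). For small \(\eta\), all \(w_i\) and \(w_i'\) are at least two on \([-3n,3n]^N\). Let
\[
u_i^*(x):=\rho(x)w_i(x)+\rho(x-o)w_i'(x-o).
\]
Write \(u=u^*+p\), with \(\|p\|_{S^n}<\varepsilon\). We will find candidates \(x\) for \(v\) and \(x'\) for \(v'\) such that \(x\) and \(o+x'\) satisfy the first-order conditions of \(u\) and have equal welfare.

\emph{Step 2: rescaled errors.}
Let \(x^{(j)}\) be the candidate obtained from \(x\) by setting all digits of index at least \(j\) to zero. Then \(x^{(0)}=0\) and \(|x^{(j+1)}-x^{(j)}|\leq C\lambda^{-j}\). Define
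\begin{align*}
r_i^{(j)}&:=\lambda^{j\alpha}\Bigl[\sum_{l<j}\lambda^{-l\alpha}
\bigl(\sigma_i(e^{(l)})-\gamma_lf^{(l)}\bigr)
+\frac\lambda\eta D_ip_i(x^{(j)})\Bigr],\\
\omega^{(j)}&:=\lambda^j\bigl[W(u,x^{(j)})-W(u,o+x'^{(j)})\bigr].
\end{align*}
Define \(r_i'^{(j)}\) likewise for the second copy, with \(p(o+\cdot)\) in place of \(p\). All these quantities depend only on digits of index less than \(j\).

On \([-n,n]^N\), both \(W(u,\cdot)\) and \(W(u,o+\cdot)\) equal \(y^1+n(3n+3)\), up to errors whose values and Lipschitz constants are \(O(\eta+\varepsilon)\). Together with the H\"older bound on \(Dp\), this gives
\begin{align}
r_i^{(j+1)}&=\lambda^\alpha\bigl(r_i^{(j)}+\sigma_i(e^{(j)})-\gamma_jf^{(j)}\bigr)
+O(\varepsilon/\eta),\label{eq:r}\\
\omega^{(j+1)}&=\lambda\omega^{(j)}+(e^{(j)})^1-(e'^{(j)})^1+O(\eta+\varepsilon),
\label{eq:omega}
\end{align}
and the analogue of \eqref{eq:r} for \(r'\). The implied constants may depend on \(\lambda\), \(v\), and \(v'\), but not on \(j\), the digits, \(p\), \(\eta\), or \(\varepsilon\). The initial values \(r_i^{(0)}\) and \(r_i'^{(0)}\) are \(O(\varepsilon/\eta)\), and \(\omega^{(0)}=O(\eta+\varepsilon)\).

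Choose \(\eta\), and then \(\varepsilon\), so that all these errors and initial values are at most \(1/6\) in norm. Require also that \(\varepsilon<\min(1,\eta\lambda^{\alpha-1}/128)\).

\emph{Step 3: choosing the digits.}
We maintain the bounds
\begin{equation}\label{eq:invariant}
|r_1^{(j)}|_\infty\leq\frac{\kappa\lambda^\alpha}4,\qquad
|r_i^{(j)}-r_1^{(j)}|_\infty\leq1\quad(i\geq2),\qquad
|\omega^{(j)}|\leq\frac23,
\end{equation}
together with the first two bounds for \(r'\). They hold at \(j=0\). Suppose they hold at \(j\).

Let \(f^{(j)}\) be a nearest integer vector to \(r_1^{(j)}/\gamma_j\). Its maximum norm is at most \(\kappa\lambda^\alpha/4+1/2\leq\kappa\lambda^\alpha/2\), so it is an allowed digit. Also \(|r_1^{(j)}-\gamma_jf^{(j)}|_\infty\leq1\). By the definition of \(\Lc\), some label \(\ell\) satisfies
\[
|r_1^{(j)}-\gamma_jf^{(j)}+\ell_1|_\infty\leq\frac\kappa8,\qquad
|r_i^{(j)}-r_1^{(j)}+\ell_i-\ell_1|_\infty\leq\frac{\lambda^{-\alpha}}2\quad(i\geq2).
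\]
Choose \(f'^{(j)}\) and \(\ell'\) in the same way for the second copy. Let \(t\) be a nearest integer to \(-\lambda\omega^{(j)}\). Then \(|t|\leq2\lambda/3+1/2\leq3\lambda/4\).

Lemma~\ref{lem:label} supplies digits \(e^{(j)}\) and \(e'^{(j)}\) with labels \(\ell\) and \(\ell'\) whose first coordinates differ by \(t\). By \eqref{eq:r} and \eqref{eq:omega}, the three quantities in \eqref{eq:invariant} at stage \(j+1\) are at most
\[
\frac{\kappa\lambda^\alpha}8+\frac16,\qquad\frac12+\frac13,\qquad\frac12+\frac16,
\]
respectively. The same holds for the second copy, so the induction continues.

The digits define candidates \(x\) and \(x'\). Divide \(r_i^{(j)}\) by \(\lambda^{j\alpha}\) and \(\omega^{(j)}\) by \(\lambda^j\), and let \(j\to\infty\). Using \eqref{eq:marginal}, we obtain
\[
\eta D_iv_i(x)+D_ip_i(x)=0,\qquad
\eta D_iv_i'(x')+D_ip_i(o+x')=0,\qquad
W(u,x)=W(u,o+x').
\]

\emph{Step 4: optimality.}
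We have \(u_i(x)\geq2-\varepsilon>1\). Consider a deviation \(\tilde x=(x_i+h,x_{-i})\in S^n\) with \(h\neq0\). Since \(n\geq2\), some opponent's strategy remains in \([-n,n]^d\), so \(\tilde x\) lies outside the support of \(\rho(\cdot-o)\).

If \(\tilde x\in[-3n,3n]^N\), then \(u_i^*(\tilde x)\leq w_i(\tilde x)\). The first-order condition, \eqref{eq:sharp}, and the H\"older bound on \(Dp_i\) give
\[
u_i(\tilde x)-u_i(x)\leq
-\Bigl(\frac{\eta\lambda^{\alpha-1}}{128}-\varepsilon\Bigr)|h|^s<0.
\]
Otherwise \(u_i(\tilde x)=p_i(\tilde x)<1<u_i(x)\). Thus \(x\) is a strict equilibrium on \(S^n\). The same argument applies to \(o+x'\).
\end{proof}

\begin{theorem}[Welfare ties below the threshold]\label{thm:ties}
If \(0<\alpha<\alpha_*\), then \(\Gl\) is not dense in \(\U^\alpha\), and \(\G\) is not prevalent. In particular, neither set is typical, whatever the probe.
\end{theorem}

\begin{proof}
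The two profiles in Proposition~\ref{prop:ball} are local equilibria of \(u\). So the open set \(\{u:\|u-u^*\|_{S^n}<\varepsilon\}\) is disjoint from \(\Gl\). The profiles are Nash equilibria on all of \(X^n\) whenever every \(u_i\) is at most one outside \(S^n\).

Let \(\mu\) be any Borel probability measure with compact support \(\mathcal K\subset\U^\alpha\), and fix \(\bar p\in\mathcal K\). Choose a compact cube \(S_1\subset X\) containing \(S\) in its interior. The set
\[
V:=\{p\in\mathcal K:\|p-\bar p\|_{S_1^n}<\varepsilon\}
\]
has positive \(\mu\)-measure. The functions \(p_i-\bar p_i\), for \(p\in\mathcal K\), are locally uniformly bounded. A partition of unity therefore gives a smooth \(\beta\geq0\) on \(X^n\) that vanishes on \(S^n\) and dominates all of them outside \(S_1^n\).

Put \(u_i:=u_i^*-\bar p_i-\beta\). For every \(p\in V\), we have \(\|u+p-u^*\|_{S^n}<\varepsilon\), and all payoffs of \(u+p\) are at most \(\varepsilon<1\) outside \(S^n\). Hence \(u+p\notin\G\) for every \(p\in V\). So \(\mu\) cannot witness the prevalence of \(\G\).
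\end{proof}

\begin{corollary}[The threshold]\label{cor:threshold}
Let \(n\geq2\) and \(0<\alpha\leq1\). Distinct pure-strategy Nash equilibria typically have distinct utilitarian welfare in \(\U^\alpha\) if and only if \(\alpha\geq1-1/(2(n-1)d)\).
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:no-ties} and~\ref{thm:ties}.
\end{proof}

\section{Generalizations}\label{sec:generalizations}

\subsection{Weighted welfare and payoff aggregators}

\begin{proposition}[Weighted welfare]
Fix \(\pi\in\R^n\) with at least two nonzero entries. Theorems~\ref{thm:no-ties} and~\ref{thm:ties} hold with \(W\) replaced by \(\sum_i\pi_iu_i\).
\end{proposition}

\begin{proof}
In the proof of Theorem~\ref{thm:no-ties}, give each monomial in \(x_i\) to a player other than \(i\) who has nonzero weight. For Theorem~\ref{thm:ties}, relabel the players and rescale \(\pi\) so that \(\pi_1=1\). In Step 2 of Proposition~\ref{prop:ball}, weighted welfare on each copy is then \(y^1\) plus a common constant, up to the same \(O(\eta+\varepsilon)\) errors. The rest of the proof is unchanged.
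\end{proof}

\begin{proposition}[Payoff aggregators]\label{prop:aggregator}
Let \(\alpha_*<\alpha\leq1\). Fix \(H\in C^1(X^n\times\R^n,\R)\) such that, at every point \((x,v)\), at least two of the derivatives \(\partial H/\partial v_i\) are nonzero. The games for which \(x\mapsto H(x,u(x))\) is injective on \(\LE(u)\) form a typical subset of \(\U^\alpha\), with probe \(P\).
\end{proposition}

\begin{proof}
Fix \(u\), take \(a\) as in Proposition~\ref{prop:cover}, and put \(E:=E_j(u^a)\). Since \(2m(1-\alpha)<1\), we have \(\Hm(E\times E)=0\). Let \(P_1\) consist of the profiles \(q\) in which each \(q_i\) is an affine function of \(x_{-i}\). Adding \(q\) does not change \(E\). For \(x\neq x'\), define the \(C^1\) function
\[
\Phi(x,x',q):=H\bigl(x,(u^a+q)(x)\bigr)-H\bigl(x',(u^a+q)(x')\bigr).
\]
Choose \(k\) with \(x_k\neq x_k'\), and then \(i\neq k\) with \(\partial H/\partial v_i\neq0\) at \((x,(u^a+q)(x))\). Varying \(q_i\) by an affine function of player \(k\)'s strategy that equals one at \(x_k\) and zero at \(x_k'\) shows that \(D_q\Phi\neq0\).

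By the implicit function theorem, \(\{\Phi=0\}\) is a countable union of compact pieces on each of which one coordinate of \(q\) is a Lipschitz function of \((x,x')\) and the other coordinates. When the other coordinates are fixed, this function maps pairs in \(E\times E\) into a Lebesgue null set. By Fubini's theorem, almost every \(q\in P_1\) produces no tie on \(E\). Intersect over \(j\), and finish as in the proof of Theorem~\ref{thm:no-ties}.
\end{proof}

\subsection{Polyhedral strategy sets}

\begin{proposition}[Boundary equilibria]
Let \(X\subset\R^d\) instead be a compact convex polytope with nonempty interior, and let \(n\geq2\). Consider the Banach space \(C^{1,\alpha}(X^n,\R)^n\). If \(\alpha_*\leq\alpha\leq1\), welfare is typically injective on \(\NE(u)\), with probe \(P\). If \(0<\alpha<\alpha_*\), every game in some nonempty open set has two distinct strict Nash equilibria with equal welfare.
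\end{proposition}

\begin{proof}
Each equilibrium lies in a product of relatively open faces, of dimensions \(d_1,\ldots,d_n\leq d\), and is a local equilibrium of the game restricted to that product. The proof of Lemma~\ref{lem:square} uses no relation between its two dimensions. Its conclusion is trivial for a player of dimension zero, if a point is given volume one. In affine coordinates on the faces, \eqref{eq:mean} therefore holds with \(m\) replaced by
\[
\frac{d_1+d_2}2+\sum_{i\geq3}d_i\leq m.
\]

Only the components of \(a\) tangent to the faces affect the restricted equilibria, so the same bound holds when we integrate over a bounded set of \(a\in\R^N\). Sum over the finitely many products of faces before applying Fatou's lemma. For almost every \(a\), this places \(\NE(u^a)\) in an increasing union of compact sets with the covering bound of Proposition~\ref{prop:cover}. When \(\alpha\geq\alpha_*\), Lemma~\ref{lem:separate} and the Fubini argument of Theorem~\ref{thm:no-ties} apply. The no-ties set is a \(G_\delta\), because \(X^n\) is compact and the Nash correspondence has closed graph.

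When \(\alpha<\alpha_*\), apply Proposition~\ref{prop:ball} in the interior of \(X\). If \(\|u-u^*\|_{X^n}<\varepsilon\), then all payoffs outside \(S^n\) are less than one. The two tied profiles are therefore strict Nash equilibria on \(X^n\).
\end{proof}

\begin{remark}[Scope]
All results concern pure strategies and exponents \(\alpha>0\), and the separation results allow the equilibrium set to be empty. Proposition~\ref{prop:aggregator} does not cover \(\alpha=\alpha_*\). It also requires two nonzero payoff derivatives, whereas one suffices for \(C^2\) games in \cite[Proposition~7]{nehzati}.
\end{remark}

\end{document}
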